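# Stable Interference Pricing Is Optimal up to Polylogarithmic Factors in Dense Random Multi-channel Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how close distributed power control comes to the maximum sum rate in a multi-channel peer-to-peer network with a total power constraint for each user. We place $M$ random links, with lengths of typical order $M^{-\beta}$, $0\le\beta<1/2$, in a fixed square. The channels have Rayleigh fading and a path-loss exponent greater than two. The number of channels and the noise power are fixed, and the users' weights are comparable. We show that, with probability tending to one, *every* interference-pricing equilibrium satisfying the second-order necessary condition has sum rate $M^{1/2+\beta}$ up to polylogarithmic factors. The global optimum has the same order, so every local maximum is within a polylogarithmic factor of it. A continuous-time pricing algorithm converges to such an equilibrium from almost every initial allocation. In contrast, spreading full power evenly over the channels loses a factor polynomial in $M$.

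## 1 Introduction

Links that share a band can coordinate their powers by exchanging interference prices. In the scheme of Huang, Berry and Honig [1,2], each receiver announces its marginal cost of interference on each channel, and each transmitter trades its own rate against these costs. The fixed points are the Karush-Kuhn-Tucker (KKT) points of the sum-rate problem. That problem is non-concave and NP-hard [3], so a fixed point need not be good. For rate utilities, global optimality is proved in [1] only for two users with weak interference. The evidence for larger networks is a simulation of random links with path loss and Rayleigh fading.

Here we give a guarantee for random networks of this kind. As users are added to a fixed area, interference becomes strong and most users should be silent. The question is whether marginal prices can settle on a poor set of active users. They can in particular networks, because a silent receiver announces a zero price and nothing protects it from interference. We ask whether any such trap exists in a typical network.

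Our approach is to count the active users. Users who can adjust their powers in both directions are limited by a second-order condition, which forces a random matrix to be positive semidefinite. Users with full power on one channel escape this condition. They are limited by the balance between the compensation they pay and receive. Once few users are active, many short links lie away from every active node. The prices can keep these links silent only if the active users already achieve a large sum rate.

In related work, sequential pricing [4], the weighted MMSE method [5], fractional programming [6] and a recent refinement [7] come with guarantees of ascent or stationarity. Global optimality can be obtained when the rate region is convex [8]. For geometric gains, specially designed scheduling algorithms have logarithmic or better approximation ratios [9,10], but these results do not bound the local maxima of the sum rate. The efficiency of equilibria has been bounded for games with SINR thresholds [11], and for random channel-selection games with redesigned utilities [12]. Hayashi and Luo [13] used second-order conditions to show that strong crosstalk leads to orthogonal allocations, and our first count develops their idea. We know of no earlier bound on all local maxima of the sum rate in a strongly interfering geometric network.

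We show that every local maximum is within a polylogarithmic factor of the global maximum, with probability tending to one as the number of users grows. The result assumes independent placement, Rayleigh fading, a fixed number of channels, fixed noise power and comparable weights (A1–A3 below). It applies to the attracting points of any ascent algorithm, and to almost every trajectory of a continuous-time pricing algorithm. We also show that flat full-power transmission is polynomially worse, and that poor local maxima appear if the noise vanishes quickly enough.

## 2 System Model

There are $M$ users, each a transmitter-receiver pair, and $K$ channels. On channel $k$, user $i$ transmits with power $p_i^k$, and $h_{ij}^k$ is the gain from transmitter $i$ to receiver $j$. With noise power $n_0$, the interference plus noise, the total received power, and the signal-to-interference plus noise ratio (SINR) are

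$$I_i^k=n_0+\sum_{j\ne i}p_j^kh_{ji}^k,\qquad T_i^k=I_i^k+p_i^kh_{ii}^k,\qquad \gamma_i^k=\frac{p_i^kh_{ii}^k}{I_i^k}.$$

All users have the same power budget, normalized to one. Let $\mathcal P=\{\boldsymbol p\ge0:\sum_kp_i^k\le1\ \forall i\}$. Given weights $\theta_i$, the objective is

$$\max_{\boldsymbol p\in\mathcal P}\ R(\boldsymbol p)=\sum_kR^k(\boldsymbol p),\qquad R^k(\boldsymbol p)=\sum_i\theta_i\log(1+\gamma_i^k).\tag{P1}$$

Define

$$a_i^k=\frac{\theta_i\gamma_i^k}{1+\gamma_i^k},\qquad \pi_i^k=\frac{a_i^k}{I_i^k},\qquad c_i^k=\sum_{j\ne i}\pi_j^kh_{ij}^k .$$

Here $\pi_i^k$ is the interference price of [1], and $c_i^k$ is what user $i$ pays per unit of power. We call $\boldsymbol p$ an *equilibrium* if there are multipliers $\mu_i\ge0$, with $\mu_i=0$ when $\sum_kp_i^k<1$, such that

$$g_i^k:=\frac{\partial R}{\partial p_i^k}=\frac{\theta_ih_{ii}^k}{T_i^k}-c_i^k\le\mu_i,\quad\text{with equality if }p_i^k>0.\tag{1}$$

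These are the KKT conditions of Problem P1. They characterize the fixed points of the primal asynchronous distributed pricing (PADP) algorithm [1, Lemma 2].

We call an equilibrium *stable* if $\boldsymbol v^{\mathsf T}\nabla^2R(\boldsymbol p)\boldsymbol v\le0$ whenever $\boldsymbol p\pm\epsilon\boldsymbol v\in\mathcal P$ for some $\epsilon>0$. Every local maximum of Problem P1 is a stable equilibrium.

We omit the channel index when only one channel is involved. The payments satisfy two identities.

**Lemma 1** *On each channel, every $\boldsymbol p\in\mathcal P$ satisfies*

$$\sum_{i\ne j}p_ih_{ij}\pi_j+n_0\sum_j\pi_j=\sum_ja_j\le R^k.\tag{2}$$

*At an equilibrium,*

$$a_i=p_i(c_i+\mu_i)\qquad\text{and}\qquad\sum_i\mu_ip_i=n_0\sum_j\pi_j.\tag{3}$$

*Proof.* For (2), sum $\pi_jI_j=a_j$ and use $\gamma/(1+\gamma)\le\log(1+\gamma)$. Multiplying (1) by $p_i$ gives the first part of (3). Summing it and comparing with (2) gives the second. ∎

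Let $s_i$ and $r_i$ be the positions of user $i$'s transmitter and receiver, and let $\ell_i=|s_i-r_i|$. We let $M\to\infty$ under three assumptions.

A1) *Placement:* the pairs $(s_i,r_i)$ are independent, with a common density $f$ on $[0,1]^2\times[0,1]^2$. For some $0\le\beta<1/2$ and positive constants $f_0$, $f_1$ and $d_0\le1$, we have $f\le f_1M^{2\beta}$ everywhere, and $f(s,r)\ge f_0M^{2\beta}$ when $|s-r|\le d_0M^{-\beta}$.

A2) *Channels:* $h_{ij}^k=H_{ij}^k|s_i-r_j|^{-\alpha}$ with $\alpha>2$. The fades $H_{ij}^k$ are unit-mean exponential variables, independent of each other and of the positions.

A3) *Parameters:* $K$ and $n_0>0$ are fixed. The weights are non-random and lie in a fixed interval $[1,\theta_{\max}]$.

For example, A1 holds if each transmitter is uniform in the square and its receiver is uniform in the part of the square within distance $M^{-\beta}$. This scaling of link lengths is used in [14]. The case $\beta=0$, $\alpha=4$ includes the simulation model of [1], with the one change that receivers are kept inside the deployment area.

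## 3 Efficiency of Pricing Equilibria

Set

$$N=M^{1/2+\beta}.$$

We write $X\lesssim Y$ if $X\le(\log M)^CY$ for all large $M$. The constant $C$ may change from line to line, and depends only on the constants in A1–A3. "With high probability" (w.h.p.) means with probability tending to one. The proofs for this section and the next are in the Appendix.

**Theorem 2** *Under A1–A3, the following hold w.h.p.*

1. *Every $\boldsymbol p\in\mathcal P$ has $R^k(\boldsymbol p)\lesssim N$ on every channel.*
2. *Every stable equilibrium $\boldsymbol p$ has $R^k(\boldsymbol p)\gtrsim N$ on every channel.*

*In particular, every local maximum $\boldsymbol p$ of Problem P1 satisfies*

$$R(\boldsymbol p)\ \ge\ (\log M)^{-C}\max_{\boldsymbol q\in\mathcal P}R(\boldsymbol q).$$

The theorem holds for all stable equilibria at once, including one selected with full knowledge of the gains. The order $N$ comes from the links of length about $N^{-1/2}$. There are about $N$ of them, which is also about as many as fit in the square.

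### 3.1 Structure of Stable Equilibria

A user is *active* if it has positive power on some channel. An active user is *rigid* if $p_i^k=1$ for some $k$, and *flexible* otherwise. The second part of Theorem 2 follows from three lemmas, each under A1–A3.

**Lemma 3** *W.h.p., every stable equilibrium has $O(N\log^2M)$ flexible users.*

The reason is that many flexible links of similar length and location would give a large random matrix with unit diagonal that is positive semidefinite.

Rigid users are at corners of their constraint sets, so stability says nothing about them. However, (3) shows that their multipliers are small. Their direct gains must then nearly solve a large linear system, which is unlikely.

**Lemma 4** *W.h.p., every stable equilibrium has $\lesssim N$ rigid users.*

The last step applies (1) to the silent users, and converts the result into rate through (2).

**Lemma 5** *Let $N_1\lesssim N$ be given. W.h.p., every equilibrium with at most $N_1$ active users has $R^k\gtrsim N$ on every channel. The exponent in the conclusion depends on that in the hypothesis.*

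### 3.2 Pricing Algorithms

An *ascent algorithm* is one that never decreases $R$. An example is the PADP algorithm when users update one at a time with current prices [4]. A profile is *attracting* if the algorithm converges to it from every sufficiently close point of $\mathcal P$.

For a guarantee from a general starting point, we use Algorithm 1. It requires the same measurements and messages as the PADP algorithm.

**Algorithm 1** Continuous-time pricing

1. *Initialization:* each user chooses powers $p_i^k>0$ with $\sum_kp_i^k<1$.
2. *Price Update:* each receiver announces its current prices $\pi_i^k$.
3. *Power Update:* each transmitter computes $g_i^k$ from (1) and follows $\dot p_i^k=p_i^k\big(g_i^k-\sum_lp_i^lg_i^l\big)$.

**Theorem 6** *In any network, every attracting profile of an ascent algorithm is a stable equilibrium, and Algorithm 1 converges to a stable equilibrium from Lebesgue-almost every initial profile. Under A1–A3, w.h.p. all these limits are within a factor $(\log M)^C$ of the optimum of Problem P1.*

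The convergence statement is an application of standard results on gradient flows. A discrete-time relative appears in [15]. The performance statement is Theorem 2.

## 4 Comparisons

The next result shows that power control is needed in this model, and that the assumption on the noise cannot simply be removed.

**Proposition 7**

1. *Under A1–A3, w.h.p. the flat allocation $p_i^k=1/K$ has $R\lesssim M^{2\beta}$.*
2. *Suppose instead that $n_0=M^{-C}$ for a sufficiently large constant $C$, with the other assumptions unchanged. Then w.h.p. Problem P1 has a strict local maximum with $R=O(\log M)$, although its optimum is $\gtrsim N$.*

For $K=1$, the flat allocation is the outcome of iterative water-filling. In that case every stable pricing equilibrium improves on water-filling by a factor $\gtrsim M^{1/2-\beta}$.

## 5 Conclusions

We have shown that in dense random networks satisfying A1–A3, every stable interference-pricing equilibrium achieves the optimal sum rate up to a polylogarithmic factor. The result is asymptotic, and we have not optimized the exponent of the logarithm. We do not bound convergence time, or prove that the PADP algorithm converges under arbitrary update schedules. It remains open whether the factor can be made constant, and whether the number of channels can grow polynomially with the number of users.

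## Appendix: Proofs

### A.1 Typical Networks

A *dyadic* number is an integer power of two. For dyadic $\tau\le1$, the *$\tau$-cells* are the squares of side $\tau$ in the regular partition of $[0,1]^2$.

**Lemma 8** *There is $m_0=O(\log M)$ such that w.h.p. the following hold on every channel.*

*(a) For all $i,j$, we have $M^{-3}\le H_{ij}\le3\log M$ and $|s_i-r_j|\ge M^{-2}$.*

*(b) For any sets of users $A,B$ of size at least $m_0$, at least $|A||B|/8$ pairs $(i,j)\in A\times B$ with $i\ne j$ have $H_{ij}\ge1$.*

*(c) For dyadic $\tau\in[M^{-2},2]$, there are $O(N^2\tau^2+\log M)$ users with $\ell_i\le\tau$.*

*(d) For dyadic $t\in[N^{-1/2}\log M,\ d_0M^{-\beta}/2]$, each $t$-cell contains both nodes of $\Omega(N^2t^4)$ users with $H_{ii}\ge1$. Each disc of radius $1/(Nt)$ contains a node of only $O(\log M)$ users with $\ell_i\le2t$.*

*(e) For any user $b$, dyadic $\xi,\tau\in[M^{-3},1]$ and $\tau$-cell $Q$, there are $O(M\xi+\log M)$ users $i\ne b$ with $H_{ib}\le\xi$. Of these, $O(N^2\xi\tau^2+\log M)$ have $\ell_i\le\tau$ or $r_i\in Q$.*

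*Proof.* Part (a) is a union bound.

In (b), the count for fixed sets is binomial with mean at least $|A||B|/3$. It is too small with probability $e^{-\Omega(|A||B|)}$. There are at most $M^{|A|+|B|}$ pairs of sets with given sizes, and $|A||B|\ge m_0(|A|+|B|)/2$. Hence a large multiple of $\log M$ suffices for $m_0$.

The counts in (c)–(e) are binomial. Since $M\cdot M^{2\beta}=N^2$, their means obey the stated bounds, and the mean for a disc in (d) is $O(1)$. Each such disc lies in one of polynomially many fixed discs of twice the radius. Chernoff bounds and a union bound over polynomially many counts finish the proof. ∎

In deterministic arguments we assume these properties. In particular, all gains lie in $[M^{-C},M^C]$, and $h_{ij}\ge2^{-\alpha/2}H_{ij}$. Probabilities are never conditioned on Lemma 8.

Call a link *short* if $\ell_i\le N^{-1/2}$. By (c) there are $O(N)$ short links. Assign every other user to the *class* $(\tau,Q)$, where $\tau$ is dyadic with $\tau\le\ell_i<2\tau$, and $Q$ is the $\tau$-cell containing $s_i$. The number of classes is at most $\sum_{\tau\ge N^{-1/2}/2}\tau^{-2}=O(N)$. Users $i\ne j$ in one class have $|s_i-r_j|\le4\ell_j$. Hence, if $H_{jj}\le3\log M$,

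$$h_{ij}/h_{jj}\ge\kappa H_{ij},\qquad\kappa=4^{-\alpha}/(3\log M).\tag{4}$$

### A.2 Proof of Theorem 2, Part 1

Fix a channel. Since $\gamma_i\le M^C$, we have $\log(1+\gamma_i)\lesssim\min(1,\gamma_i)$. The short links therefore contribute $\lesssim N$. Users with power below a suitable $M^{-C}$ contribute $O(1)$ in total.

Split the remaining users of each class into $O(\log M)$ groups, with powers in dyadic intervals $[u,2u)$. A group with fewer than $m_0$ users contributes $\lesssim1$. Consider a group of size $n\ge m_0$. By (b), all but at most $m_0$ of its users $j$ have $H_{ij}\ge1$ for at least $n/8$ other members $i$. For these users, (4) gives $\gamma_j\le16/(\kappa n)$. So this group also contributes $\lesssim1$. Summing over the $\lesssim N$ groups proves the claim. ∎

### A.3 Proof of Lemma 3

For a change $\boldsymbol v$ of the powers on channel $k$, put $U_j=\sum_{i\ne j}h_{ij}v_i$ and $z_j^k=\theta_j(h_{jj}^k/T_j^k)^2$. Since $T_j\ge I_j$,

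$$-\boldsymbol v^{\mathsf T}\nabla^2R^k\boldsymbol v=\sum_j\theta_j\left[\frac{(h_{jj}v_j+U_j)^2}{T_j^2}-\frac{U_j^2}{I_j^2}\right]\le\sum_jz_j^k\Big(v_j^2+2\sum_{i\ne j}\frac{h_{ij}}{h_{jj}}v_iv_j\Big).\tag{5}$$

Give each flexible user one of $K^2$ *types*. A user with spare power gets a type $(k,0)$ with $p_i^k>0$; we set $z_i^0=0$ and omit all terms for channel $0$. Any other flexible user transmits on two distinct channels $k,l$, and gets type $(k,l)$, ordered so that $z_i^k\ge z_i^l$.

Let $n=\lceil C_1\kappa^{-2}\rceil$ for a large constant $C_1$. It suffices to show that w.h.p. no stable equilibrium has a set $S$ of $n$ flexible users with the same class and type $(k,l)$.

For such a set and any $\boldsymbol v\in\mathbb R^S$, we may add $\pm\epsilon\boldsymbol v$ on channel $k$ and subtract it on channel $l$. Put $\bar z_i=z_i^k+z_i^l$. Stability and (5) show that the matrix $G$ on $S$ with

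$$G_{ii}=1,\qquad G_{ij}=\frac1{\sqrt{\bar z_i\bar z_j}}\sum_{m\in\{k,l\}}\Big(z_j^m\frac{h_{ij}^m}{h_{jj}^m}+z_i^m\frac{h_{ji}^m}{h_{ii}^m}\Big)\quad(i\ne j)$$

is positive semidefinite. In particular, $0\le G_{ij}\le1$.

Round each nonzero $z_i^m$ up to a power of $1+1/n$. These numbers lie in $[M^{-C},M^C]$, so each has $O(n\log M)$ possible rounded values. Let $\hat G$ be the matrix built from the rounded values. Its entries differ from those of $G$ by at most $1/n$. Hence $(\hat G+\mathrm{Id})/2$ is positive semidefinite with unit diagonal.

We bound the probability of this event for fixed $S$, type and rounded values. Condition on the positions, the direct fades and all fades on channel $l$. We may assume that $S$ lies in one class and that the direct fades are at most $3\log M$. The entries $\hat G_{ij}$, $i<j$, are then independent. If $\bar z_j\ge\bar z_i$ for the rounded values, then by (4) the coefficient of $H_{ij}^k$ in $\hat G_{ij}$ is at least $\kappa/2$. Thus each off-diagonal entry of $(\hat G+\mathrm{Id})/2$ has density at most $4/\kappa$.

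Correlation matrices occupy a small volume (see [16]), and the following estimate is enough. Reveal the matrix one column at a time. Suppose its leading $m\times m$ block $\Gamma$ is positive semidefinite. For the next block to be so, the $m$ new entries must lie in the image of the unit ball under $\Gamma^{1/2}$. Hadamard's inequality gives $\det\Gamma\le1$, so this set has volume at most $(2\pi e/m)^{m/2}$. For $m\ge n/2$ and large $C_1$, the conditional probability is therefore at most

$$\big(4\kappa^{-1}\sqrt{2\pi e/m}\big)^m\le e^{-m}.$$

The event thus has probability at most $e^{-n^2/4}$. There are $e^{O(n\log M)}$ choices of $S$, type and rounded values. Since $n$ has order $\log^2M$, the union bound tends to zero. ∎

### A.4 Proof of Lemma 4

The linear system for the rigid users can be nearly singular, for example when two users pay mostly each other. The next lemma controls this on average.

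**Lemma 9** *Fix a channel and a set $J$ of $n\ge2$ users. Let $V$ be the stochastic matrix on $J$ with $V_{jj}=0$ and $V_{ji}=h_{ij}/\sum_{l\in J\setminus\{j\}}h_{lj}$ for $i\ne j$. With $\zeta=n/(n+1)$,*

$$\mathbb E\big[\det(\mathrm{Id}-\zeta V)^{-1}\big]\le(8f_1M^{2\beta})^n.$$

*Proof.* At the cost of a factor $(f_1M^{2\beta})^n$, assume that all $2n$ nodes are independent and uniform. The law of the array $(h_{ij})_{i,j\in J}$ is then invariant under permutations of its first index.

Given the gains, draw a map $\varphi:J\to J$ with independent values and $\Pr(\varphi(j)=i)=V_{ji}$. On stochastic matrices $V$, the function $\det(\mathrm{Id}-\zeta V)$ is positive and affine in each row, so its reciprocal is convex in each row. For the zero-one matrix of $\varphi$, the determinant is the product of $1-\zeta^{L}$ over the cycle lengths $L$ of $\varphi$. Also $(1-\zeta^L)^{-1}\le1+n$. Let $\operatorname{cyc}$ denote the number of cycles. Jensen's inequality, applied row by row, gives

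$$\det(\mathrm{Id}-\zeta V)^{-1}\le\mathbb E_\varphi(1+n)^{\operatorname{cyc}(\varphi)}.$$

We can generate $\varphi$ as follows. For each $j$, draw $\varphi_1(j),\varphi_2(j)$ from all of $J$ without replacement, with probabilities proportional to $h_{ij}$. Let $\varphi(j)$ be the first draw different from $j$. Then $\varphi$ is one of the $2^n$ maps $\psi(j)=\varphi_{\epsilon_j}(j)$, $\epsilon\in\{1,2\}^J$.

Fix $\epsilon$. After averaging over the gains, the law of $\psi$ is invariant under permutations of its values. So $\psi$ agrees with a given injection on a set of size $m$ with probability at most $(n-m)!/n!$.

The sets $S$ with $\psi(S)=S$ are the unions of cycles, so

$$(1+n)^{\operatorname{cyc}(\psi)}=\sum_{S:\,\psi(S)=S}n^{\operatorname{cyc}(\psi|_S)}.$$

The sum of $n^{\operatorname{cyc}}$ over the permutations of $m$ objects is $n(n+1)\cdots(n+m-1)$. Therefore

$$\mathbb E(1+n)^{\operatorname{cyc}(\psi)}\le\sum_{m=0}^n\binom nm\frac{(n-m)!}{n!}\,n(n+1)\cdots(n+m-1)=\binom{2n}{n}\le4^n.$$

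Summing over $\epsilon$ completes the proof. ∎

We now prove Lemma 4. Assume the conclusions of Lemma 3 and of the first part of Theorem 2. Fix a stable equilibrium and a channel, and let $J_1=\{i:p_i=1,\ \gamma_i\le1\}$. Every other user with power on this channel is flexible or has $\gamma_i>1$. So there are fewer than $F_1$ of them, for a non-random $F_1\lesssim N$. It remains to bound $|J_1|$, and we may suppose that $|J_1|>N+1$.

*Step 1: the multipliers are small.* Let $o$ minimize $\prod_{i\in J_1}H_{io}$ over all users. Put

$$J=J_1\setminus\{o\},\qquad n=|J|,\qquad\eta_i=\frac{\mu_i}{a_i}+\frac1n\in[1/n,2]\quad(i\in J_1).$$

Let $w_j=\pi_j/\sum_l\pi_l$ and $\bar H_i=\sum_jw_jH_{ij}\le3\log M$, with sums over all users. For $i\in J_1$,

$$2^{-\alpha/2}\bar H_i\sum_l\pi_l\le\sum_j\pi_jh_{ij}=c_i+a_i\gamma_i\le2a_i.$$

By (3), $\sum_{i\in J_1}\mu_i\le n_0\sum_l\pi_l$. Hence $\sum_{i\in J_1}\eta_i\bar H_i=O(\log M)$. Two applications of the arithmetic-geometric mean inequality give

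$$\prod_{i\in J_1}\eta_i\bar H_i\le\Big(\frac{C\log M}n\Big)^n,\qquad\prod_{i\in J_1}\bar H_i\ge\prod_j\Big(\prod_{i\in J_1}H_{ij}\Big)^{w_j}\ge\prod_{i\in J_1}H_{io}.$$

If $o\in J_1$, its factor $\eta_oH_{oo}\ge M^{-4}$ can be absorbed in $C^n$. We obtain

$$\prod_{i\in J}\eta_i\le\Big(\frac{C\log M}n\Big)^nY,\qquad Y=\prod_{i\in J}\min(M^3,1/H_{io}).\tag{6}$$

*Step 2: a finite description.* Let $F$ be the set of users outside $J$ with power on this channel, so $|F|\le F_1$. For $j\in F$, round $p_j\le1$ and $\pi_j\le\theta_{\max}/n_0$ down to multiples $\hat p_j,\hat\pi_j$ of $M^{-C_2}$. For $i,j\in J$, define

$$\hat I_j=n_0+\sum_{i\in J\setminus\{j\}}h_{ij}+\sum_{i\in F}\hat p_ih_{ij},\qquad\hat a_j=\frac{\theta_jh_{jj}}{h_{jj}+\hat I_j},\qquad y_i=\sum_{j\in F}\hat\pi_jh_{ij}.$$

Let $W_{ji}=h_{ij}/\hat I_j$ for $i\ne j$, and $W_{jj}=0$. By (3), each $i\in J$ satisfies

$$a_i=\sum_{j\in J\setminus\{i\}}\frac{h_{ij}}{I_j}a_j+\sum_{j\in F}\pi_jh_{ij}+\mu_i.$$

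All gains and all $a_i$, $i\in J$, lie in $[M^{-C},M^C]$. So for large $C_2$, rounding changes each side by $o(a_i/n)$. Choose dyadic numbers with $\lambda_i\le\hat a_i<2\lambda_i$ and $e_i\le\eta_i<2e_i$. Then for all $i\in J$,

$$\lambda_i\le\hat a_i\le\tfrac23\theta_i,\qquad\big|(1+1/n)\hat a_i-(W^{\mathsf T}\hat{\boldsymbol a})_i-y_i\big|\le8e_i\lambda_i.\tag{7}$$

Moreover, (6) holds with $e_i$ in place of $\eta_i$.

A *description* consists of $J$, $o$, $F$, the rounded values, and the numbers $\lambda_i,e_i$. For given $n$, the number of descriptions is at most

$$(eM/n)^n\,M^{CF_1}\,(C\log M)^{2n}.$$

*Step 3: each description is unlikely.* Fix a description, and condition on everything except the direct fades $H_{ii}$, $i\in J$. This fixes $W$, $\boldsymbol y$ and $Y$, and makes the $\hat a_i$ independent.

An exponential density of any mean is at most $1/x$ at the point $x$. Changing variables from $h_{ii}/\hat I_i$ to $\hat a_i$ shows that $\hat a_i$ has density at most $3/\lambda_i$ on $[\lambda_i,2\theta_i/3]$. Hence (7) has conditional probability at most

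$$\frac{\prod_{i\in J}48e_i}{\det((1+1/n)\mathrm{Id}-W)}\le\frac{\prod_{i\in J}48e_i}{\det(\mathrm{Id}-\zeta V)}.$$

The inequality uses $0\le W\le V$ entrywise and $-\log\det(\mathrm{Id}-\zeta W)=\sum_{m\ge1}\zeta^m\operatorname{tr}(W^m)/m$.

Now impose (6) on the $e_i$ and take expectations. Since $o\notin J$, the variable $Y$ is independent of $V$, and $\mathbb EY\le(C\log M)^n$. By Lemma 9, the probability that the description satisfies both conditions is at most $(CM^{2\beta}\log^2M/n)^n$. Summing over descriptions gives

$$M^{CF_1}\Big(\frac{CN^2\log^4M}{n^2}\Big)^n.$$

This is at most $e^{-n}$ once $n$ exceeds a large multiple of $N\log^2M+F_1\log M$. Summing over such $n$ and over the channels proves Lemma 4. ∎

### A.5 Proof of Lemma 5

This proof is deterministic given Lemma 8. Fix a channel $k$ and an equilibrium with at most $N_1\lesssim N$ active users. Let $\omega$ be dyadic with $N^{-1/4}\le\omega<2N^{-1/4}$. For a region $Z$, let $P(Z)$ be the total power on channel $k$ of the transmitters within distance $\omega$ of $Z$.

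**Lemma 10** *Let $Z$ be a union of $\omega$-cells with area $|Z|\gtrsim1$. Then either $R^k\gtrsim N$, or both $\max_j\pi_j\gtrsim1$ and $P(Z)\gtrsim N$. The exponents in the conclusion depend on those for $N_1$ and $|Z|$.*

*Proof. Step 1: silent links.* Choose a dyadic $t$ with

$$N^{-1/2}\log M\le t\lesssim N^{-1/2}\qquad\text{and}\qquad|Z|N^2t^2\ge C_3N_1\log M,$$

where $C_3$ is a large constant. Since $\beta<1/2$, Lemma 8(d) applies to $t$. Note that $t^{-2}\gtrsim N$ and $1/(Nt)\gtrsim t$.

Call the users in the first part of (d) *candidates*. A candidate is *spoiled* if one of its nodes is within $1/(Nt)$ of a node of an active user. By (d), there are $O(N_1\log M)$ spoiled candidates, while each $t$-cell has $\Omega(N^2t^4)$ candidates. So at least half of the $t$-cells in $Z$ contain an unspoiled candidate $i$. This user is inactive, so $\mu_i=0$, and (1) gives $(2t)^{-\alpha}\le h_{ii}\le I_ic_i$.

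Define

$$\Phi(x)=\sum_jp_j(t+|x-s_j|)^{-\alpha},\qquad\Psi(x)=\sum_j\pi_j(t+|x-r_j|)^{-\alpha}.$$

Let $x$ be the center of the candidate's cell. For every active $j$,

$$|s_j-r_i|\ge\max\{1/(Nt),\ |x-s_j|-t\}\gtrsim t+|x-s_j|,$$

and likewise $|s_i-r_j|\gtrsim t+|x-r_j|$. Hence, at $\gtrsim t^{-2}$ centers $x\in Z$,

$$(n_0+\Phi(x))\Psi(x)\gtrsim t^{-\alpha}.\tag{8}$$

Since $\alpha>2$, for any point $x'$ and any $\rho\ge0$, summing over centers gives

$$\sum_{x:\,|x-x'|\ge\rho}(t+|x-x'|)^{-\alpha}=O\big(t^{-2}(t+\rho)^{2-\alpha}\big).\tag{9}$$

Suppose $\Phi(x)\le n_0$ at half of the centers in (8). Summing (8) and using (9) gives $\sum_j\pi_j\gtrsim t^{-2}$, and (2) gives $R^k\gtrsim N$. We may therefore assume that $\Phi(x)\Psi(x)\gtrsim t^{-\alpha}$ at $\gtrsim t^{-2}$ centers.

*Step 2: selecting scales.* At these centers $\Phi$ and $\Psi$ lie in $[M^{-C},M^C]$. So powers and prices below a suitable inverse polynomial contribute at most half of either sum.

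Group the other terms of $\Phi(x)$ by dyadic power and distance. This gives dyadic $u$, $\rho\in[t,2]$ and $m\ge1$ with two properties:

- at least $m$ transmitters with power in $[u,2u)$ lie within $\rho$ of $x$;
- $um(2\rho)^{-\alpha}\le\Phi(x)\lesssim um\rho^{-\alpha}$.

In the same way, $\Psi(x)$ gives a price level $v$, a radius $\sigma$ and a number $m'$ of receivers. There are $\lesssim1$ choices of these six numbers. So they are the same on a set $X$ of $\delta t^{-2}$ centers, where $\delta\gtrsim1$, and

$$uv\,mm'\gtrsim(\rho\sigma/t)^\alpha.\tag{10}$$

Let $D=\min\{1,\Lambda\max(\rho,\sigma)\}$, where $\Lambda\lesssim1$ is dyadic and $\delta\Lambda^2$ is a large multiple of $m_0$. Then $\rho,\sigma\le2D$ and $\rho\sigma/D\gtrsim t$.

Call a $D$-cell *rich* if it contains at least $(\delta/2)(D/t)^2$ points of $X$. There are at least $\delta D^{-2}/2$ rich cells. For each rich cell, let $A$ be the users with power in $[u,2u)$ whose transmitters lie within $\rho$ of one of its points of $X$. Define $B$ in the same way from $v$, $\sigma$ and the receivers. A transmitter is within $\rho$ of $O(\rho^2/t^2)$ centers, and similarly for receivers. Double counting gives

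$$|A|=\Omega(\delta mD^2/\rho^2),\qquad|B|=\Omega(\delta m'D^2/\sigma^2).\tag{11}$$

By (10) and (11),

$$uv|A||B|D^{-\alpha}\gtrsim D^2t^{-\alpha}(\rho\sigma/D)^{\alpha-2}\gtrsim D^2N.\tag{12}$$

*Step 3: counting payments.* Suppose $|A|,|B|\ge m_0$ for every rich cell. By (11) and the choice of $\Lambda$, this holds whenever $D<1$. The transmitters of $A$ are within $O(D)$ of the receivers of $B$. So Lemma 8(b) and (12) give

$$\sum_{i\in A,\ j\in B,\ i\ne j}p_ih_{ij}\pi_j\gtrsim D^2N.$$

Each user belongs to $O(1)$ of the sets $B$. Summing over rich cells and using (2) gives $R^k\gtrsim N$.

Otherwise $D=1$, and one of the two sets has fewer than $m_0$ users. If $|A|<m_0$, then (12) and $u\le1$ give $\sum_j\pi_j\ge v|B|\gtrsim N$. Again (2) gives $R^k\gtrsim N$.

If $|B|<m_0$, then (11) gives $\sigma\gtrsim1$ and $m'\lesssim1$. By (10), $v\Phi(x)\gtrsim t^{-\alpha}$ on $X$. Sum over $X\subset Z$, and apply (9) separately to the transmitters within $\omega$ of $Z$ and to the others. This gives

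$$N\lesssim vP(Z)+vN_1(t/\omega)^{\alpha-2}.$$

Since $v\le\theta_{\max}/n_0$, the last term is polynomially smaller than $N$. Hence $vP(Z)\gtrsim N$. As $v=O(1)$ and $P(Z)\le N_1\lesssim N$, we obtain $v\gtrsim1$ and $P(Z)\gtrsim N$. ∎

To prove Lemma 5, apply Lemma 10 to the whole square. Only the second alternative needs attention. In that case some user $b$ has $\pi_b\gtrsim1$, and so $I_b\le\theta_{\max}/\pi_b\lesssim1$.

The total power is $\gtrsim N$, and it is shared by at most $N_1$ users, each with power at most one. So $\gtrsim N$ users $i\ne b$ have $p_i\gtrsim1$. Since $\sum_{i\ne b}p_iH_{ib}\lesssim1$, there is a set $S$ of $\gtrsim N$ of these users with $H_{ib}\lesssim1/N$.

If $\beta>0$, this is impossible, because Lemma 8(e) allows only $\lesssim M/N=M^{1/2-\beta}$ such users.

Let $\beta=0$, so that $M=N^2$. By Lemma 8(e), for a sufficiently large $L\lesssim1$, at most half of $S$ has $H_{ib}\le1/(LN)$ or $\ell_i\le1/L$. Remove these users from $S$. Those remaining have $h_{ii}\lesssim1$ and $c_i\ge\pi_bh_{ib}\gtrsim1/N$. Since $p_i>0$, (1) gives

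$$I_i\le T_i\le\theta_ih_{ii}/c_i\lesssim N\qquad(i\in S).\tag{13}$$

We use these receivers to find a region with little transmitted power. Let $Z$ be the union of the $\omega$-cells containing at least $m_0$ receivers of $S$. The other cells contain at most $m_0\omega^{-2}\lesssim\sqrt N$ of these receivers in total. By Lemma 8(e), each cell contains $\lesssim N\omega^2$ of them. Hence $|Z|\gtrsim1$.

Fix a cell $Q$ of $Z$ and a dyadic $u$. Let $A$ be the users with power in $[u,2u)$ and transmitter within $\omega$ of $Q$. If $|A|\ge m_0$, apply Lemma 8(b) to $A$ and the users of $S$ with receivers in $Q$. Their average interference is $\Omega(u|A|\omega^{-\alpha})$, so (13) gives $u|A|\lesssim N\omega^\alpha$. If $|A|<m_0$, then $u|A|\lesssim1$. Powers below $1/M$ total at most one. Thus $P(Q)\lesssim1+N\omega^\alpha$, and

$$P(Z)\lesssim\omega^{-2}+N\omega^{\alpha-2}.$$

This is polynomially smaller than $N$. The second alternative of Lemma 10 therefore fails for this $Z$, and $R^k\gtrsim N$. This proves Lemma 5 and completes the proof of Theorem 2. ∎

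### A.6 Proof of Theorem 6

If $\boldsymbol p$ is attracting for an ascent algorithm, then $R(\boldsymbol q)\le R(\boldsymbol p)$ for all nearby $\boldsymbol q$. So $\boldsymbol p$ is a local maximum, and hence a stable equilibrium.

For Algorithm 1 we use two known results.

- Every trajectory of the gradient flow of a real-analytic function on a compact analytic Riemannian manifold converges to a critical point [17].
- Let a $C^1$ map of a manifold to itself have an everywhere nonsingular derivative. Then the points whose iterates converge to some fixed point with an eigenvalue of modulus greater than one form a null set [18].

Put $p_i^0=1-\sum_{k\ge1}p_i^k$ and $g_i^0=0$, and write $p_i^k=(x_i^k)^2$ for $0\le k\le K$. Then $R$ is an analytic function of $\boldsymbol x$ on a product of $M$ unit spheres. With $\bar g_i=\sum_lp_i^lg_i^l$, its gradient has components $2x_i^k(g_i^k-\bar g_i)$. So Algorithm 1 is the gradient ascent flow of $R/4$.

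Apply the first result to this flow and the second to its time-one map. Almost every trajectory converges to a critical point with negative semidefinite Hessian. The change of variables preserves null sets in the interior of $\mathcal P$.

At such a critical point, set $\mu_i=\bar g_i$. If $x_i^k\ne0$, then $g_i^k=\mu_i$. If $x_i^k=0$, the second derivative in that coordinate is $2(g_i^k-\mu_i)\le0$. The case $k=0$ gives $\mu_i\ge0$, with equality when $p_i^0>0$. Thus (1) holds.

Finally, suppose $\boldsymbol p\pm\epsilon\boldsymbol v$ is feasible. Then every zero coordinate of $\boldsymbol p$, including any zero $p_i^0$, stays zero along this line. The line therefore lifts to a smooth curve through the critical point, and $\boldsymbol v^{\mathsf T}\nabla^2R\,\boldsymbol v\le0$. So the limit is stable, and Theorem 2 applies. ∎

### A.7 Proof of Proposition 7

For the first part, A1 implies that the transmitter density is bounded below by a positive constant. So w.h.p., on each channel, every receiver $j$ has another user's transmitter $i$ within distance $O(\sqrt{\log M/M})$ with $H_{ij}\ge1$. Under the flat allocation this gives $\gamma_j\lesssim(\sqrt M\ell_j)^{-\alpha}$. Summing over dyadic $\tau\in[M^{-1/2},2]$ and using Lemma 8(c),

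$$R\lesssim\sum_\tau(N^2\tau^2+\log M)(\sqrt M\tau)^{-\alpha}\lesssim N^2/M=M^{2\beta}.$$

For the second part, let user $k$ put full power on channel $k$ for $1\le k\le K$, and set all other powers to zero. By Lemma 8(a), $R=O(\log M)$. For large $C$ we have $\gamma_k^k\ge1$, and so $\pi_k^k\ge1/(2n_0)$. Then $g_k^k>0$, and for $i\ne k$,

$$g_i^k\le\theta_{\max}h_{ii}^k/h_{ki}^k-h_{ik}^k/(2n_0)<0.$$

A feasible direction can only lower the powers $p_k^k$ and raise the others. So every nonzero feasible direction has a negative derivative, and the profile is a strict local maximum. Lowering the noise cannot reduce the optimum, which is therefore $\gtrsim N$ by Theorem 2. ∎

## References

[1] J. Huang, R. Berry, and M. L. Honig, "Distributed interference compensation for multi-channel wireless networks," in *Proceedings of the Allerton Conference*, 2005.

[2] J. Huang, R. Berry, and M. L. Honig, "Distributed interference compensation for wireless networks," *IEEE Journal on Selected Areas in Communications*, vol. 24, no. 5, 2006.

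[3] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE Journal of Selected Topics in Signal Processing*, vol. 2, no. 1, 2008.

[4] C. Shi, R. Berry, and M. L. Honig, "Monotonic convergence of distributed interference pricing in wireless networks," in *Proceedings of IEEE ISIT*, 2009.

[5] Q. Shi, M. Razaviyayn, Z.-Q. Luo, and C. He, "An iteratively weighted MMSE approach to distributed sum-utility maximization for a MIMO interfering broadcast channel," *IEEE Transactions on Signal Processing*, vol. 59, no. 9, 2011.

[6] K. Shen and W. Yu, "Fractional programming for communication systems, Part I: Power control and beamforming," *IEEE Transactions on Signal Processing*, vol. 66, no. 10, 2018.

[7] A. Khan, "The interference-conjugate transform: The tightest interference-linear surrogate for power control, scheduling and beamforming in wireless networks," arXiv:2610.37794, 2026.

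[8] H. Kuroda and R. L. G. Cavalcante, "Sum-rate maximization via convex optimization using subgradient projections onto nonlinear spectral radius constraint sets," arXiv:2602.21592, 2026.

[9] T. Kesselheim, "Approximation algorithms for wireless link scheduling with flexible data rates," arXiv:1205.1331, 2012.

[10] M. M. Halldórsson and T. Tonoyan, "Effective wireless scheduling via hypergraph sketches," arXiv:1806.10964, 2018.

[11] M. Dinitz and M. Parter, "Braess's paradox in wireless networks: The danger of improved technology," arXiv:1308.0173, 2013.

[12] I. Bistritz and A. Leshem, "Asymptotically optimal distributed channel allocation: A competitive game-theoretic approach," arXiv:1603.03956, 2016.

[13] S. Hayashi and Z.-Q. Luo, "Spectrum management for interference-limited multiuser communication systems," *IEEE Transactions on Information Theory*, vol. 55, no. 3, 2009.

[14] N. Naderializadeh and A. S. Avestimehr, "ITLinQ: A new approach for spectrum sharing in device-to-device communication systems," arXiv:1311.5527, 2013.

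[15] I. Panageas, G. Piliouras, and X. Wang, "Multiplicative weights updates as a distributed constrained optimization algorithm: Convergence to second-order stationary points almost always," in *Proceedings of ICML*, 2019.

[16] H. Joe, "Generating random correlation matrices based on partial correlations," *Journal of Multivariate Analysis*, vol. 97, no. 10, 2006.

[17] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique," in *Seminari di Geometria 1982–1983*, Università di Bologna, 1984.

[18] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Mathematical Programming*, vol. 176, 2019.
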